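# Cadzow Denoising of Colliding Diracs in Several Dimensions: The Exact Slowdown Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cadzow denoising restores the low-rank structure of noisy finite-rate-of-innovation (FRI) signals, and is the inner step of generalized Cadzow projected gradient descent (GCPGD). Its local rate is $c^2$, where $c$ is an angle constant recently observed to stay away from one when Diracs collide on a line. We ask whether this persists in higher dimension, and show that it already fails for three Diracs in the plane. When a cluster of fixed shape shrinks to a fraction $\varepsilon$ of the resolution, $1-c^2$ has exact order $\varepsilon^{2\kappa}$, uniformly in the bandwidth. The integer $\kappa$ is read off from the symbolic square of the ideal of the shape. In the plane, it vanishes exactly for complete intersections, and its maximum over shapes of $K$ points is $\lfloor (K-1)/2\rfloor$. We also find its generic growth in every dimension and the resulting rate of GCPGD, and prove that no rank-additive linear lift removes the slowdown.

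## I. Introduction

FRI sampling [2] recovers a stream of $K$ Diracs from its low-frequency Fourier coefficients, whose Toeplitz lift has rank $K$. The Cadzow denoiser [3] enforces this structure by alternating a truncated singular value decomposition with diagonal averaging. For general linear measurements [4], it is combined with a gradient step in the CPGD algorithm of Simeoni *et al.* [5] and in the GCPGD algorithm of Besson [1].

Andersson and Carlsson [6] proved that alternating projections converge linearly near nontangential points, at a rate set by an angle constant $c$. Knirsch *et al.* [7] proved convergence in rank one. Besson [1] reports, with numerical support, that $c$ stays away from one as Diracs merge, and concludes that collisions act only through the singular value $\sigma_K$ of the lift. These experiments are one-dimensional, whereas radio astronomy and magnetic resonance imaging are not. We therefore ask: *does Cadzow denoising stay fast when Diracs collide in dimension $d\ge2$?*

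The closest results concern the singular values of clustered kernel and Vandermonde matrices, studied by Barthelmé and Usevich [8] and by Diab and Batenkov [9], [10]. They do not decide the question: Section IV gives two clusters with the same Vandermonde scaling, only one of which is slow.

On the algebraic side, it is classical that squares of ideals describe the tangent spaces of Hankel rank loci [11]. The difference between ordinary and symbolic squares has been studied extensively [12]–[14]. To our knowledge, it has not been related to the speed of Cadzow denoising.

Our contributions are as follows.

- We determine the exact order of every principal angle of a shrinking cluster, with constants independent of the bandwidth.
- We identify the planar shapes without slowdown, the worst planar exponent, and the growth of the generic exponent in any dimension.
- For planar clusters of arbitrary shape and positive amplitudes, we prove the sharp bound $1-c^2\gtrsim\sigma_K/\sigma_1$.
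- We derive the consequences for the nonlinear denoiser, for GCPGD and for alternative lifts.

Section II studies the angles and Section III the algorithms. Section IV gives examples and Section V concludes. Proofs are in the supplementary material.

## II. On the Angle Constant of Colliding Diracs

### A. Preliminaries

Let $\mathbf x^\star$ collect the coefficients
$$\hat x_m=\sum_{k=1}^K a_ke^{-j2\pi m\cdot t_k},\qquad m\in\{-M,\dots,M\}^d,\quad a_k\in\mathbb C\setminus\{0\}.$$
We measure locations in units of the resolution, $u_k:=Mt_k$. Throughout, the $u_k$ are distinct points of a fixed cube $[-R,R]^d$, with $M\ge2K$ and $M>2R$.

With $\Omega=\{0,\dots,M\}^d$, the multilevel Toeplitz lift is $T(\mathbf x)=(\hat x_{m-m'})_{m,m'\in\Omega}$. Its range is denoted by $\mathbb T$. As in [1], we use the norm $\|\mathbf x\|_\Gamma=\|T(\mathbf x)\|_F$, where the diagonal matrix $\Gamma$ counts repeated entries. Let $\mathcal H_K$ be the set of matrices of rank at most $K$. The denoiser with $n$ cycles is
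$$H_n=T^{-1}(\Pi_{\mathbb T}\Pi_{\mathcal H_K})^nT.$$

We have $X^\star:=T(\mathbf x^\star)=V\operatorname{diag}(a_k)V^H$, where $V_{mk}=e^{-j2\pi m\cdot t_k}$. Write $\sigma_i$ for the singular values of $X^\star$, and set $v:=(M+1)^{-d/2}\sigma_{\min}(V)$.

**Definition 1 (Angles).** Let $\mathcal N=\{Y: V^HY=0,\ YV=0\}$ be the normal space of $\mathcal H_K$ at $X^\star$. Let $\mathcal T\subseteq\mathbb T$ be the complex span of the derivatives of $X^\star$ with respect to amplitudes and locations. The singular values of $\Pi_{\mathcal N}$ restricted to $\mathbb T\ominus\mathcal T$ are denoted by $\sin\theta_1\le\sin\theta_2\le\cdots$. The point $X^\star$ is *nontangential* if $\theta_1>0$, and its *angle constant* is $c=\cos\theta_1$.

For $d=1$, this is the constant of [1] for the square lift. The derivative of $\Pi_{\mathcal H_K}$ at $X^\star$ is $\mathrm{Id}-\Pi_{\mathcal N}$. Hence the Jacobian of $H_n$ at $\mathbf x^\star$ fixes the tangent directions and multiplies the $i$-th remaining mode by $\cos^{2n}\theta_i$.

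A *shape* is a set $Z=\{\xi_1,\dots,\xi_K\}\subset\mathbb R^d$. The corresponding *cluster* is $u_k=\varepsilon\xi_k$. Centering it at the origin is harmless, since translations act unitarily.

**Definition 2 (Slowdown Exponents).** In $P=\mathbb C[\varepsilon,z_1,\dots,z_d]$, let $\mathfrak p_k$ be the ideal of the line $z=\varepsilon\xi_k$. Set
$$I=\bigcap_k\mathfrak p_k,\qquad I^{(2)}=\bigcap_k\mathfrak p_k^2 .$$
Multiplication by $\varepsilon$ is nilpotent on the finite-dimensional space $I^{(2)}/I^2$. Its Jordan block sizes, followed by zeros, are denoted by $\kappa_1\ge\kappa_2\ge\cdots$. We put $\kappa=\kappa_1$ and let $n_s$ be the number of positive $\kappa_i$.

Setting $\varepsilon=1$ gives an elementary description. Say that a polynomial $f$ *vanishes doubly* on $Z$ if $f$ and $\nabla f$ vanish there. Then $\kappa$ is the least integer such that every such $f$ can be written as
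$$f=\sum_lp_lq_l,\qquad p_l|_Z=q_l|_Z=0,\qquad \deg p_l+\deg q_l\le\deg f+\kappa. \tag{1}$$

The constants implied by $\lesssim$ and $\asymp$ never depend on $\varepsilon$ or on the amplitudes. They depend on $M$ only when $M$ is declared fixed.

### B. Exact Order of the Angles

We first remove the bandwidth from the problem. Put $h_i(z_i)=\prod_k(z_i-u_{k,i})$ and
$$\mathcal A=\mathbb C[z]/(h_1^2,\dots,h_d^2).$$
We declare the monomials of degree less than $2K$ in each variable to be an orthonormal basis of $\mathcal A$. Let $\mathcal J$ be the kernel, and $v_{\mathcal A}$ the $K$-th singular value, of the evaluation map $\mathcal A\to\mathbb C^K$ at the $u_k$. Let $s_1\le s_2\le\cdots$ be the nonzero singular values of the multiplication $\mathcal J\otimes\mathcal J\to\mathcal A$, followed by $+\infty$.

**Lemma 1 (Bandwidth-Free Model).** *The point $X^\star$ is nontangential, $\dim\mathcal T=(d+1)K$, and*
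$$\sin\theta_i\asymp\min(1,s_i),\qquad v\asymp v_{\mathcal A},$$
*with constants depending only on $(d,K,R)$.*

*See Section S.I for the proof.*

For $d=1$ the multiplication is zero, so $\sin\theta_1\gtrsim1$. This confirms the observation of [1]. The general answer is the following.

**Theorem 1 (Exact Slowdown).** *For every shape $Z$ there are $C,\varepsilon_0>0$, independent of $M$, such that the cluster $u_k=\varepsilon\xi_k$ satisfies*
$$C^{-1}\varepsilon^{\kappa_i}\le\sin\theta_i\le C\varepsilon^{\kappa_i}$$
*for all $i$ and all $0<\varepsilon\le\varepsilon_0$. In particular, $1-c^2\asymp\varepsilon^{2\kappa}$.*

*See Section S.II for the proof.*

The proof also shows that further Diracs, held at fixed nonzero points of the cube, do not change the exponents.

### C. Which Clusters Are Slow

A planar shape is a *complete intersection* if it is the set of all common complex zeros of two polynomials whose degrees multiply to $K$. Equivalently, $I$ has two generators. Collinear sets and full rectangular grids are examples.

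**Theorem 2 (Planar Shapes).** *Let $d=2$.*

1. *The constant $c$ stays away from one as $\varepsilon\to0$ if and only if $Z$ is a complete intersection.*
2. *Every shape satisfies $\kappa\le\lfloor (K-1)/2\rfloor$. For each $K$, some shape attains this bound.*

*See Section S.IV for the proof.*

Let $\rho$ be the least degree in which polynomials interpolate arbitrary data on $Z$. Let $\gamma$ and $\beta$ be the least degrees of a nonzero polynomial vanishing on $Z$ and vanishing doubly on $Z$, respectively.

**Proposition 1 (Generic Shapes).** *In every dimension,*
$$2\gamma-\beta\le\kappa\le2\rho+2-\beta,$$
$$\binom{2\gamma-1+d}{d}\le(d+1)K+n_s\le\binom{2\rho+1+d}{d}.$$
*For fixed $d$ and almost every shape, as $K\to\infty$,*
$$\kappa=\big(2-(d+1)^{1/d}\big)(d!\,K)^{1/d}+O(1),\qquad n_s=(2^d-d-1+o(1))K.$$

*See Section S.V for the proof.*

Both leading coefficients vanish only for $d=1$. In the plane, we can also bound the slowdown without fixing a shape.

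**Theorem 3 (Uniform Planar Bound).** *Let $d=2$. There is $C=C(K,R)$ such that every configuration satisfies $1-c^2\ge v^2/C$. For positive amplitudes, this implies*
$$1-c^2\ge\frac1C\,\frac{\sigma_K}{\sigma_1}.$$
*For every odd $K\ge3$, both bounds are attained up to constants along a shrinking cluster.*

*See Section S.VI for the proof.*

## III. Consequences for Cadzow Denoising and GCPGD

In the small-noise limit, halving the slowest mode takes on the order of $\varepsilon^{-2\kappa}$ cycles. The lower bound also holds at an explicit finite noise level.

**Proposition 2 (Stagnation).** *Let $s=\sin\theta_1$ and $0<\eta\le s\sigma_K/16$. There is $\mathbf x$ with $\|\mathbf x-\mathbf x^\star\|_\Gamma=\eta$ such that*
$$\operatorname{dist}\big(T(H_n(\mathbf x)),\mathbb T\cap\mathcal H_K\big)\ge\eta/2\qquad\text{for all } n\le\frac1{20s^2}.$$

*See Section S.VII for the proof.*

Given $L$ measurements $\mathbf y=G\mathbf x^\star$, one step of GCPGD [1] is
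$$\mathbf w=\mathbf x-2\tau\Gamma^{-1}G^H(G\mathbf x-\mathbf y),\qquad \mathbf x^+=\alpha H_n(\mathbf w)+(1-\alpha)\mathbf w,$$
where $0<\alpha\le1$ and $0<2\tau\le\|G\Gamma^{-1/2}\|_2^{-2}$. Its local rate $q$ is the spectral radius of its Jacobian at $\mathbf x^\star$. This rate involves the whole sequence of exponents.

**Corollary 1 (Rate of GCPGD).** *Fix $Z,M,n,\alpha$ and $(d+1)K\le L<(2M+1)^d$. Set $i=L-(d+1)K+1$.*

1. *For every $G$ and admissible $\tau$, we have $1-q\le n\sin^2\theta_i$.*
2. *For almost every $G$ and each fixed admissible $\tau$, we have $1-q\asymp\varepsilon^{2\kappa_i}$ as $\varepsilon\to0$, although $G$ is bounded below on the tangent directions uniformly in $\varepsilon$.*

*See Section S.VIII for the proof.*

Thus $(d+1)K$ generic measurements are uniformly injective on the tangent space, but GCPGD needs exactly $(d+1)K+n_s$ of them to remain fast. For large generic clusters, this number is asymptotic to $2^dK$.

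One may hope to avoid the slowdown with other windows, with row and column weights, or with a different structured matrix. The next result rules out a broad class of such remedies. It is similar in spirit to the cactus barrier for determinantal equations [15].

**Theorem 4 (Other Lifts).** *Fix $Z$ and $M$. Let $\Lambda$ be an injective linear map from coefficient vectors to matrices of any size. Assume that it is rank-additive: every single Dirac near the origin lifts to a matrix of the same rank $r$, and $\Lambda(\mathbf x^\star)$ has rank $rK$. Define $c_\Lambda$ as in Definition 1, using $\operatorname{ran}\Lambda$ and $\mathcal H_{rK}$. Then $1-c_\Lambda^2\lesssim\varepsilon^{2\kappa}$ as $\varepsilon\to0$.*

*See Section S.IX for the proof.*

## IV. Examples

### A. Three Diracs

Take the locations $(0,0)$, $(\varepsilon,0)$ and $(0,\varepsilon)$. The polynomials $z_1z_2$, $z_1(z_1-\varepsilon)$ and $z_2(z_2-\varepsilon)$ vanish on them, and
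$$(z_1z_2)(z_1z_2)-\big(z_1(z_1-\varepsilon)\big)\big(z_2(z_2-\varepsilon)\big)=\varepsilon\,z_1z_2(z_1+z_2-\varepsilon).$$
A tensor of size one thus has a product of size $\varepsilon$. In matrix terms, diagonal averaging almost erases one of the corrections made by the rank truncation.

Here $\rho=1$, $\gamma=2$ and $\beta=3$, so $\kappa=n_s=1$. Therefore $1-c^2\asymp\varepsilon^2$. GCPGD slows down with nine measurements, and does not with ten generic ones.

### B. Four Diracs

Four planar points with no three collinear are the intersection of two conics, so $\kappa=0$. If exactly three are collinear, the shape is not a complete intersection, and Theorem 2 gives $\kappa=1$. In both cases, the normalized singular values of $V$ have orders $1,\varepsilon,\varepsilon,\varepsilon^2$ [9].

### C. L-Shaped Clusters

Take the origin, $a$ further points on the first axis and $b$ further points on the second, with $1\le a\le b$. Let $F_1(z_1)$ and $F_2(z_2)$ have degrees $a$ and $b$, vanish at these further points, and equal $1$ at $0$. Then
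$$f=z_1z_2(F_1+F_2-1)$$
has degree $b+2$ and vanishes doubly on $Z$.

Since $\partial_1\partial_2f(0)=1$, any representation (1) contains a term $pq$ with $\partial_1p(0)\,\partial_2q(0)\ne0$. The polynomial $p(z_1,0)$ is nonzero and has $a+1$ roots. Likewise, $q(0,z_2)$ is nonzero and has $b+1$ roots. Hence
$$\kappa\ge a. \tag{2}$$

For $a=b$, Theorem 2 then gives $1-c^2\asymp\varepsilon^{K-1}$. Deleting the corner leaves the complete intersection $z_1z_2=F_1+F_2-1=0$. A single Dirac thus separates the worst planar slowdown from none at all.

## V. Conclusion

In one dimension, collisions do not degrade the local rate of Cadzow denoising. In higher dimension they typically do, by a power of the cluster size determined by $I^{(2)}/I^2$. The same module gives the number of measurements that keeps GCPGD fast.

Our rates are local, and the constants obtained by compactness are not explicit. We leave open the largest exponent for $d\ge3$, and the sharp dependence on the minimum separation when the shape deforms as it shrinks.

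---

# Supplementary Material

## S.I. Proof of Lemma 1 (Bandwidth-Free Model)

*Step 1: Matrices as functions.* Reverse the column indices, so that Toeplitz matrices become Hankel. Let $\nu_M$ be the uniform probability on $\Omega/M$. Let $\mathcal B$ be the space of functions
$$f(z)=\int\overline{g(s)}\,e^{-j2\pi s\cdot z}\,d\nu_M(s),\qquad\|f\|:=\|g\|_{L^2(\nu_M)}.$$
Define $\mathcal C$ in the same way with $\nu_M*\nu_M$.

Viewing a matrix as a density $g(s,s')$ identifies it with a function $F(z,z')$ in $\mathcal B\otimes\mathcal B$. This identification is conjugate-linear and preserves norms up to a common factor. The Hankel projection is the conditional expectation given $s+s'$. It therefore becomes the map
$$\mathsf m:\mathcal B\otimes\mathcal B\to\mathcal C,\qquad(\mathsf mF)(z)=F(z,z),$$
which satisfies $\mathsf m\mathsf m^*=\mathrm{Id}$. These spaces and maps are tensor powers of their one-dimensional versions.

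Let $\mathcal B_0\subset\mathcal B$ consist of the functions vanishing at the $u_k$, and $\mathcal C_0\subset\mathcal C$ of those vanishing doubly. Then $\mathcal N$ corresponds to $\mathcal B_0\otimes\mathcal B_0$, and $\mathbb T\ominus\mathcal T$ corresponds to $\mathcal C_0$. Thus the $\sin\theta_i$ are the singular values of the adjoint of $\mathsf m:\mathcal B_0\otimes\mathcal B_0\to\mathcal C_0$.

*Step 2: Uniform interpolation.* Let $\pi f\in\mathcal A$ be the remainder of a holomorphic function $f$ modulo $(h_1^2,\dots,h_d^2)$, that is, its tensor Hermite interpolant. The map $\pi$ is multiplicative and preserves values and gradients at the $u_k$. We claim that, on both $\mathcal B$ and $\mathcal C$, it is uniformly bounded and has a uniformly bounded right inverse.

By tensorization, it suffices to take $d=1$ and $u\in[-R,R]^K$, with repetitions allowed. Write $h=h_1$ and $D=\frac{j}{2\pi}\partial_s$. Let $\phi_1(s),\dots,\phi_{2K}(s)$ be the successive divided differences in $z$ of $e^{-j2\pi sz}$ at $u_1,\dots,u_K,u_1,\dots,u_K$. They are continuous in $(s,u)$. The first $K$ form a basis of $E_1=\ker h(D)$, and all $2K$ form a basis of $E_2=\ker h(D)^2$.

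The Newton coefficients of $\pi f$ are the integrals of $\bar g\phi_l$, and the Newton and monomial bases are uniformly equivalent. So it suffices to bound the Gram matrices of the $\phi_l$, for $\nu_M$ and $\nu_M*\nu_M$, above and below.

Allow $M=\infty$, with $\nu_\infty$ the Lebesgue measure on $[0,1]$. The Gram matrices are then continuous on a compact set of pairs $(u,M)$. They are positive definite for $M=\infty$. For finite $M$, they are positive definite by the confluent Vandermonde determinant, since $M\ge2K$ and $M>2R$. The claim follows.

Evaluation of values and gradients at the $u_k$ factors through $\pi$ and is onto from $\mathcal A$. This gives $v\asymp v_{\mathcal A}$ and $\dim\mathcal T=(d+1)K$.

*Step 3: Uniform division in one variable.* In the same one-dimensional setting, let $\mathcal B_h$ consist of the elements of $\mathcal B$ divisible by $h$ as entire functions. We claim that each $f\in\mathcal C$ divisible by $h^2$ equals $\mathsf mF$ for some $F\in\mathcal B_h\otimes\mathcal B_h$ with $\|F\|\lesssim\|f\|$.

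Let $Q$ be the projection of $L^2(\nu_M)$ onto $E_1^\perp$. By duality, the claim reads
$$\|(Q\otimes Q)[g(s+s')]\|\gtrsim\|g\|\qquad\text{for } g\perp E_2\text{ in }L^2(\nu_M*\nu_M). \tag{S1}$$
Suppose that (S1) fails. Then there are $M_n$, convergent node vectors $u^{(n)}$ and admissible unit vectors $g_n$ for which the left side tends to zero.

If $M_n$ is constant along a subsequence, we obtain a unit limit $g\perp E_2$ with $g(s+s')\in E_1\otimes L^2+L^2\otimes E_1$. Apply the order-$K$ annihilating filter of $E_1$ in both $s$ and $s'$. This shows that the square of the filter annihilates $g$. Hence $g\in E_2$, a contradiction.

Otherwise $M_n\to\infty$. By Step 2 and symmetry,
$$g_n(s+s')=\sum_{l\le K}\big[\phi_{l,n}(s)b_{l,n}(s')+b_{l,n}(s)\phi_{l,n}(s')\big]+o(1) \tag{S2}$$
in $L^2$, with $b_{l,n}$ bounded in $L^2(\nu_{M_n})$. Along a subsequence, the measures $b_{l,n}\nu_{M_n}$ converge weakly to $b_l\,ds$, with $b_l\in L^2[0,1]$.

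Put $J_t=[0,1]\cap[t-1,t]$. Conditioning (S2) on $s+s'=t$ gives $g_n=\tilde g_n+o(1)$ in $L^2$, where
$$\tilde g_n(t)=\frac2{\nu_{M_n}(J_t)}\sum_{l\le K}\int_{J_t}\phi_{l,n}(t-s)\,b_{l,n}(s)\,d\nu_{M_n}(s).$$
If $t_n\to t\in(0,2)$, then $\tilde g_n(t_n)$ tends to the analogous expression $g(t)$ formed with the limits. This follows from weak convergence, with Cauchy–Schwarz controlling the endpoints of the intervals. So $\tilde g_n\to g$ uniformly on compact subsets of $(0,2)$.

Cauchy–Schwarz also gives $|\tilde g_n(t)|^2\lesssim1/\nu_{M_n}(J_t)$, while the grid point $t$ has mass $\nu_{M_n}(J_t)/(M_n+1)$. The points within distance $\delta$ of $\{0,2\}$ therefore contribute $O(\delta+1/M_n)$ to $\|\tilde g_n\|^2$. It follows that $\|g\|=1$ and $g\perp E_2$ in $L^2(\nu_\infty*\nu_\infty)$.

Finally, pass to the limit in (S2) as distributions on $(0,1)^2$, and apply $h(D_s)h(D_{s'})$. We get $h(D)^2g=0$, so $g\in E_2$. This contradiction proves (S1).

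*Step 4: Comparison.* We return to dimension $d$. Write $\pi=\pi_1\otimes\cdots\otimes\pi_d$. Any $f'\in\mathcal C\cap\ker\pi$ is an orthogonal sum $\sum_if_i$, where $f_i$ lies in $\ker\pi_i$ in the $i$-th tensor factor. Lift $f_i$ using Step 3 in that factor and $\mathsf m^*$ in the others. Since $h_i$ vanishes at every $u_k$, we obtain
$$f'=\mathsf mF',\qquad F'\in\mathcal B_0\otimes\mathcal B_0,\qquad\|F'\|\lesssim\|f'\|. \tag{S3}$$

By the Chinese remainder theorem, $\mathcal J^2$ consists of the doubly vanishing elements of $\mathcal A$. Hence $\pi:\mathcal C_0\to\mathcal J^2$ is bounded and has a bounded right inverse. Let $\|f\|_\sharp$ be the least norm of a preimage of $f$ in $\mathcal B_0\otimes\mathcal B_0$. Let $\|\cdot\|_\flat$ be the corresponding norm on $\mathcal J^2$, with preimages in $\mathcal J\otimes\mathcal J$. We claim that
$$\|f\|_\sharp\asymp\|f\|+\|\pi f\|_\flat,\qquad f\in\mathcal C_0. \tag{S4}$$

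For the lower bound, use $\|\mathsf m\|=1$ and apply $\pi\otimes\pi$ to a preimage of $f$. For the upper bound, lift a minimal preimage of $\pi f$ through the right inverse of Step 2. This gives $F\in\mathcal B_0\otimes\mathcal B_0$ with $\|F\|\lesssim\|\pi f\|_\flat$ and $f-\mathsf mF\in\ker\pi$. Now apply (S3).

In particular $\|f\|_\sharp$ is finite, which is nontangentiality. The Hermitian forms $\|\cdot\|_\sharp^2$ and $\|\cdot\|_\flat^2$ have eigenvalues $\sin^{-2}\theta_i$ and $s_i^{-2}$. By (S4) and the Courant–Fischer principle, $\sin^{-2}\theta_i\asymp1+s_i^{-2}$. ∎

## S.II. Proof of Theorem 1 (Exact Slowdown)

For later use, consider any arc $u_k(\varepsilon)$ that is analytic at $0$ and consists of distinct points of the cube for small $\varepsilon>0$. Let $\mathcal O$ be the discrete valuation ring of convergent power series in $\varepsilon$. Let $\mathcal I\subset\mathcal O[z]$ be the kernel of evaluation on the arc, and let $A=\mathcal O[z]/\mathcal I\subseteq\mathcal O^K$.

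The module $\mathcal A_{\mathcal O}=\mathcal O[z]/(h_1^2,\dots,h_d^2)$ is free on the monomial basis. Its quotient $A$ is torsion-free, so $\mathcal J_{\mathcal O}=\mathcal I/(h_1^2,\dots,h_d^2)$ is a direct summand of corank $K$. A basis of $\mathcal J_{\mathcal O}$ therefore specializes, for small $\varepsilon>0$, to a uniformly well-conditioned basis of $\mathcal J$.

In these bases, multiplication is an analytic matrix with cokernel $\mathcal O[z]/\mathcal I^2$. Write the torsion of this cokernel as $\bigoplus_i\mathcal O/(\varepsilon^{\kappa_i})$, with $\kappa_i$ nonincreasing and padded by zeros. The changes of basis in the Smith normal form are analytic and invertible at $0$, so they alter singular values by bounded factors. With Lemma 1, this gives
$$\sin\theta_i\asymp\min(1,s_i)\asymp\varepsilon^{\kappa_i}. \tag{S5}$$
The same argument for the evaluation map gives
$$v\asymp v_{\mathcal A}\asymp\varepsilon^{\rho},\qquad\rho:=\min\{r:\varepsilon^r\mathcal O^K\subseteq A\}. \tag{S6}$$

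Now let $u_k=\varepsilon\xi_k$. Then $A$ is spanned by the vectors $\varepsilon^np|_Z$ with $\deg p\le n$, so $\rho$ is the interpolation degree of Section II.

The graded $\mathbb C[\varepsilon]$-module $P/I^2$ is finitely generated, because $h_i^2\in I^2$. Its quotient $P/I^{(2)}$ is torsion-free. Once $\varepsilon$ is inverted, the $\mathfrak p_k$ become comaximal, and $I^2$ and $I^{(2)}$ coincide. The torsion of $P/I^2$ is therefore $I^{(2)}/I^2$, which is finite-dimensional and killed by a power of $\varepsilon$. By flat base change to $\mathcal O$, the exponents in (S5) are those of Definition 2.

The ideal of an additional fixed nonzero point is comaximal with $\mathcal I$. It only adds a free summand to the cokernel. ∎

## S.III. The Exponent in the Plane

Let $d=2$ and keep the notation of Section S.II. Identify $\omega=\operatorname{Hom}_{\mathcal O}(A,\mathcal O)$ with
$$\Big\{\lambda\in\mathcal O[\varepsilon^{-1}]^K:\ \sum_k\lambda_kg_k\in\mathcal O\ \text{ for all } g\in A\Big\},$$
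on which $A$ acts coordinatewise. Part 1 of the next lemma is a classical duality for ideals of codimension two; see [12], [14].

**Lemma 2.** *For every planar arc:*

1. *$\kappa_1$ is the least $r$ such that $\varepsilon^r\bigwedge_A^2\omega=0$.*
2. *Every element of $A$ with a single nonzero coordinate annihilates $\bigwedge_A^2\omega$. Hence so does $\varepsilon^\rho\mathcal O^K$, and $\kappa_1\le\rho$.*

*Proof.* (1) Localize $\mathcal O[z]$ at a maximal ideal containing $\mathcal I$. This gives a regular local ring $S$ of dimension three. The localization of $A$ is Cohen–Macaulay of dimension one, with parameter $\varepsilon$. It has a free resolution $0\to F_2\to F_1\to S$, and its canonical module is $\omega\cong\operatorname{coker}(F_1^*\to F_2^*)$.

The complex
$$0\to\textstyle\bigwedge^2F_2\to F_2\otimes F_1\to\operatorname{Sym}^2F_1\to S$$
resolves $S/\mathcal I^2$ (compare [12, Thm. 2.9]). Indeed, it does so away from the closed point, where $\mathcal I$ is the unit ideal or is generated by a regular sequence. Since the complex has length three, the acyclicity lemma [16] applies.

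The $\varepsilon$-torsion of $S/\mathcal I^2$ is its zeroth local cohomology. By local duality [16], its Matlis dual is
$$\operatorname{Ext}_S^3(S/\mathcal I^2,S)=\operatorname{coker}\big(F_2^*\otimes F_1^*\to\textstyle\bigwedge^2F_2^*\big)=\bigwedge^2\omega .$$
A module of finite length and its Matlis dual have the same annihilator.

(2) Let $g\in A$ be supported at the index $k$, and let $\lambda,\lambda'\in\omega$. After exchanging them if necessary, $\lambda'_k=b\lambda_k$ for some $b\in\mathcal O$. Then $g(\lambda\wedge\lambda')=\lambda\wedge g(\lambda'-b\lambda)=0$. ∎

## S.IV. Proof of Theorem 2 (Planar Shapes)

(1) For points in $\mathbb P^2$, one has $I^{(2)}=I^2$ if and only if $I$ has two generators [12, Thm. 1.1]. The claim follows from Theorem 1.

(2) Shapes with $K\le2$ are complete intersections. For $K\ge3$, the lower bound is (2) with $a=\lfloor(K-1)/2\rfloor$ and $b=K-1-a$.

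If $K\ge2\rho+1$, the upper bound follows from Lemma 2. So assume $K\le2\rho$. By [17, Prop. 1], if at most $2n+2$ planar points fail to impose independent conditions in degree $n$, then either $n+2$ of them are collinear, or there are exactly $2n+2$ and they lie on a conic. We apply this with $n=\rho-1$.

*Case A: some line meets $Z$ in a set $Z'$ of $\ell\ge\rho+1$ points.* Put $m=K-\ell$, so that $m\le K/2-1$. We show that $\varepsilon^m$ annihilates $\bigwedge^2\omega$.

For $\xi_k\notin Z'$, multiply the equation of the line by $m-1$ affine forms to obtain a polynomial that is nonzero on $Z$ only at $\xi_k$. Thus $\varepsilon^m\mathbf e_k\in A$, and this element annihilates $\bigwedge^2\omega$ by Lemma 2. It remains to treat
$$\chi=\varepsilon^m-\sum_{\xi_k\notin Z'}\varepsilon^m\mathbf e_k=\varepsilon^m1_{Z'}\in A .$$

By dualizing a basis of $A$ adapted to the degree, we see that $\omega$ is generated by elements $\varepsilon^{-t}\lambda$. Here $t\ge0$, and $\lambda\in\mathbb C^K$ annihilates the polynomials of degree less than $t$ on $Z$. Let $\lambda^0$ be the divided difference of order $\ell-1$ on $Z'$. All its entries on $Z'$ are nonzero, and $w=\varepsilon^{1-\ell}\lambda^0\in\omega$. There are two kinds of generators.

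- If $t>m$, the polynomials above show that $\lambda$ is supported on $Z'$. A dimension count then gives $\lambda=p\lambda^0$ with $\deg p\le\ell-1-t$. Hence $\varepsilon^{-t}\lambda\in Aw$.
- If $t\le m$, then $\chi\varepsilon^{-t}\lambda=gw$ for some $g\in\varepsilon^{\ell-1}\mathcal O^K\subseteq\varepsilon^\rho\mathcal O^K$. By Lemma 2, $\chi(\varepsilon^{-t}\lambda\wedge w')=g(w\wedge w')=0$ for all $w'\in\omega$.

The wedge of two generators of the first kind is zero, and $\chi$ kills every other wedge of generators. Hence $\kappa\le m$.

*Case B: $K=2\rho$, the points lie on a conic, and no line contains $\rho+1$ of them.* We find a polynomial of degree at most $\rho$ that vanishes on $Z$ and is coprime to the conic.

If the conic is irreducible, such a polynomial exists because the polynomials of degree at most $\rho$, modulo the conic, have dimension $2\rho+1>K$. Otherwise the conic is a pair of lines, each carrying exactly $\rho$ points and sharing none. We then take the product of $\rho$ lines matching the two groups.

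By Bézout's theorem, $Z$ is a complete intersection of degrees $2$ and $\rho$. Thus $\kappa=0$. ∎

## S.V. Proof of Proposition 1 (Generic Shapes)

Every nonzero product in (1) has degree at least $2\gamma$, so $\kappa\ge2\gamma-\beta$.

The ideal $I$ has Castelnuovo–Mumford regularity $\rho+1$. For ideals of points, $\operatorname{reg}I^2\le2\operatorname{reg}I$ [18], [19]. Hence $I^2$ agrees with its saturation $I^{(2)}$ in degrees at least $2\rho+2$. The quotient lives in degrees $\beta,\dots,2\rho+1$, which gives the upper bound on $\kappa$.

The $\mathbb C[\varepsilon]$-module $P/I^2$ has rank $(d+1)K$ and $n_s$ cyclic torsion summands. If $I_0$ is the image of $I$ modulo $\varepsilon$, it follows that
$$(d+1)K+n_s=\dim\mathbb C[z]/I_0^2 .$$
Let $\mathfrak m=(z_1,\dots,z_d)$. Clearly $I_0\subseteq\mathfrak m^\gamma$. Subtracting from each monomial of degree $\rho+1$ an interpolant of degree at most $\rho$ shows that $\mathfrak m^{\rho+1}\subseteq I_0$. Squaring these inclusions gives the bounds on $n_s$.

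For generic points, $\rho$ is the least $n$ with $\binom{n+d}d\ge K$, and $\gamma\in\{\rho,\rho+1\}$. By the Alexander–Hirschowitz theorem [20], $K$ generic double points impose $\min\{(d+1)K,\binom{n+d}d\}$ conditions in each degree $n\ge5$. For large $K$, $\beta$ is therefore the least $n$ with $\binom{n+d}d>(d+1)K$. Thus
$$\rho,\gamma=(d!\,K)^{1/d}+O(1),\qquad\beta=\big((d+1)\,d!\,K\big)^{1/d}+O(1).$$
Substitution gives the asymptotics. The exceptional shapes lie in a proper algebraic set, whose real points have measure zero. ∎

## S.VI. Proof of Theorem 3 (Uniform Planar Bound)

The ratio $s_1/v_{\mathcal A}$ is a positive semialgebraic function on the bounded set of configurations of distinct points in the cube. Suppose that its infimum is zero. The Nash curve selection lemma [21, Prop. 8.1.13] states that every point in the closure of a semialgebraic set is reached by an analytic arc from within the set. Applied to the graph of the ratio, it gives an analytic arc along which $s_1/v_{\mathcal A}\to0$.

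On this arc, (S5), (S6) and Lemma 2 give $s_1/v_{\mathcal A}\gtrsim\varepsilon^{\kappa_1-\rho}\ge1$, a contradiction. Since $v\le1$, Lemma 1 yields $\sin\theta_1\gtrsim v$.

For positive amplitudes, $\sigma_K\le a_{\max}\sigma_{\min}(V)^2$ and $\sigma_1\ge a_{\max}(M+1)^2$. Hence $\sigma_K/\sigma_1\le v^2$.

For sharpness, take the L-shape with $a=b$ and unit amplitudes. Sums $p(z_1)+q(z_2)$ of degree at most $a$ interpolate arbitrary data on it. With (2) and Lemma 2, we get $a\le\kappa\le\rho\le a$. So $1-c^2$, $v^2$ and $\sigma_K/\sigma_1$ all have order $\varepsilon^{K-1}$. ∎

## S.VII. Proof of Proposition 2 (Stagnation)

Write matrices in blocks adapted to the singular vectors of $X^\star$, whose nonzero block is $\Sigma$. For $\|\Delta\|_F\le\sigma_K/2$, the matrix $X^\star+\Delta$ lies in $\mathcal H_K$ if and only if
$$\Delta_{22}=\Delta_{21}(\Sigma+\Delta_{11})^{-1}\Delta_{12}.$$
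The left side represents $\Pi_{\mathcal N}\Delta$. The right side has norm at most $\|\Delta\|_F^2/\sigma_K$.

Let $E\in\mathbb T\ominus\mathcal T$ be a unit singular vector for the singular value $s$. Start the iteration at $X_0=X^\star+\eta E$, and put $d_k=\operatorname{dist}(X_k,\mathcal H_K)$. Then
$$d_0\le\eta s+\eta^2/\sigma_K\le\tfrac{17}{16}\eta s .$$

Suppose that $X^\star+\Delta\in\mathbb T\cap\mathcal H_K$ and $\|\Delta\|_F\le2\eta$. Then
$$s|\langle\Delta,E\rangle|\le\|\Pi_{\mathcal N}\Delta\|_F\le4\eta^2/\sigma_K\le s\eta/4 .$$
Points with $\|\Delta\|_F>2\eta$ are at distance more than $\eta$ from $X_0$. Hence $\operatorname{dist}(X_0,\mathbb T\cap\mathcal H_K)\ge3\eta/4$.

Pythagoras' theorem gives $d_k^2\ge\|X_{k+1}-X_k\|_F^2+d_{k+1}^2$. Summing and applying Cauchy–Schwarz, we obtain $\|X_n-X_0\|_F\le\sqrt n\,d_0$. This is at most $\eta/4$ when $n\le1/(20s^2)$. ∎

## S.VIII. Proof of Corollary 1 (Rate of GCPGD)

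Identify coefficient vectors with their lifts. The Jacobian is $BS$, where
$$S=\mathrm{Id}-2\tau\Gamma^{-1}G^HG,\qquad B=\alpha\,DH_n(\mathbf x^\star)+(1-\alpha)\mathrm{Id}.$$
Both are positive semidefinite contractions in the $\Gamma$-metric. So $q$ is the largest eigenvalue of $S^{1/2}BS^{1/2}$.

(1) The span of $\mathcal T$ and the $i$ slowest modes has dimension $L+1$. It contains a unit vector $e\in\ker G$, for which $S^{1/2}e=e$. Hence
$$q\ge\langle Be,e\rangle\ge\cos^{2n}\theta_i\ge1-n\sin^2\theta_i .$$

(2) By the Smith form, the range of $V$ has an analytic basis that remains independent at $\varepsilon=0$. Thus $\Pi_{\mathcal N}$ extends real-analytically to $0$. By Rellich's theorem, $\Pi_{\mathbb T}\Pi_{\mathcal N}$ has an analytic orthonormal eigenbasis on $\mathbb T$, and the order of its eigenvalues is constant for small $\varepsilon>0$. The span $W_\varepsilon$ of $\mathcal T$ and the $i-1$ slowest modes therefore converges to an $L$-dimensional space $W_0$.

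Almost every $G$ is injective on $W_0$. For such $G$, small $\varepsilon$ and every $e'$,
$$\|Ge'\|^2+\operatorname{dist}(e',W_\varepsilon)^2\gtrsim\|e'\|^2. \tag{S7}$$
In particular, $G$ is uniformly bounded below on $\mathcal T$.

For a unit vector $e$, put $e'=S^{1/2}e$. Then
$$1-\langle Be',e'\rangle=(1-\|e'\|^2)+\langle(\mathrm{Id}-B)e',e'\rangle .$$
If $\|e'\|^2\le1/2$, this is at least $1/2$. Otherwise, the first term is at least $\langle(\mathrm{Id}-S)e',e'\rangle=2\tau\|Ge'\|^2$, and the second is at least $\alpha\sin^2\theta_i\operatorname{dist}(e',W_\varepsilon)^2$. By (S7), $1-q\gtrsim\sin^2\theta_i$. Part 1 and Theorem 1 conclude the proof. ∎

## S.IX. Proof of Theorem 4 (Other Lifts)

Let $\psi(z)$ be the lift under $\Lambda$ of the vector $(e^{-j2\pi(m+M\mathbf 1)\cdot z/M})_m$. Its minors are entire, so it has rank $r$ on a complex polydisc about $0$. After shrinking the polydisc, an invertible $r\times r$ submatrix yields a factorization $\psi(z)=U(z)W(z)^T$ with bounded holomorphic factors of $r$ columns.

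The matrix $\Lambda(\mathbf x^\star)$ is a linear combination of the $\psi(u_k)$ and has rank $rK$. Its column space is therefore spanned by all the $U(u_k)$, and its row space by all the $W(u_k)^T$. For $Y$ in the normal space, the function
$$F(z,z')=\operatorname{tr}\big(Y^HU(z)W(z')^T\big)$$
thus vanishes whenever $z$ or $z'$ is one of the $u_k$.

Consequently $(\pi\otimes\pi)F\in\mathcal J\otimes\mathcal J$. By Hermite's contour formula, its norm is $O(\|Y\|_F)$ for small $\varepsilon$. Writing $f_Y(z)=\operatorname{tr}(Y^H\psi(z))$, we obtain
$$\|\pi f_Y\|_\flat\lesssim\|Y\|_F .$$

The function $f_Y$ depends only on the projection of $Y$ onto $\operatorname{ran}\Lambda$. On that range, $Y\mapsto f_Y$ is a conjugate-linear bijection onto $\mathcal C$ that does not depend on $\varepsilon$. It maps the orthogonal complement of the model tangent onto $\mathcal C_0$.

Put $s_\Lambda=(1-c_\Lambda^2)^{1/2}$, which we may assume positive. Every $f\in\mathcal C_0$ then equals $f_Y$ for a normal $Y$ with $\|Y\|_F\lesssim\|f\|/s_\Lambda$. By (S4), $\|f\|_\sharp\lesssim\|f\|/s_\Lambda$. This means $s_\Lambda\lesssim\sin\theta_1\asymp\varepsilon^\kappa$. ∎
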